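\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Order Barrier for Retractions by Projections:\\
Maximal Order, Convergence Rates, and Error Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

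\begin{document}
\maketitle

\begin{abstract}
Alternating projections (AP) between two manifolds, and their relaxed and
Chebyshev-accelerated variants, induce retractions that agree to fourth order
with metric projection onto the intersection. We ask whether another fixed
formula in the two projections can do better, and we answer this for every
stationary cycle made of projections and constant affine combinations.
For transversal intersections of codimension at least three, whose principal
angles range over any infinite set, four is the maximal order. The barrier
extends to momentum methods. In all remaining cases every order is attainable.
For two hypersurfaces, a single cycle attains order $2r+4$ at all angles
$\theta$, and the best spectral gap of such a cycle is exactly of order
$\theta^{2r+2}$ as $\theta\downarrow0$.
We also determine, up to an absolute factor, the smallest quartic error
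constant of a cycle with $L$ projections that halves the normal error: it is
$\theta^{-1}/T_L(1/\cos\theta)$, where $\theta\le\pi/4$ is a lower bound for
the Friedrichs angle. The two standard realizations of Chebyshev acceleration
have constants of order at least $\theta^{-1}$ for all large degrees, and Leja
ordering of the roots raises this to at least $\theta^{-4}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\M_1$ and $\M_2$ be smooth submanifolds of a Euclidean space $\E$, with
local metric projections $P_1$ and $P_2$, and put $\M=\M_1\cap\M_2$.
Near a transversal intersection, the iterates of the alternating projection
(AP) map
\[
 S=P_1P_2
\]
converge linearly to a point of $\M$ \cite{LM}. For linear subspaces the limit
$\Psi(y)$ is the nearest point $P_\M(y)$. For curved manifolds the iterates
also slide along $\M$, and the two points differ.

This difference has been bounded from above for several algorithms.
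Andersson and Carlsson \cite{AC} showed that it is $o(\dist(y,\M))$ for AP.
Schost and Spaenlehauer \cite{SS} obtained $O(\dist(y,\M)^2)$ for a
Newton-type method. Chen, He, and Huang \cite{CHH} proved that such limiting
maps, restricted to points $x+\eta$ with $x\in\M$ and $\eta\in T_x\M$, are
second-order retractions; see also \cite{ZCNewton}. The point of comparison
$P_\M(x+\eta)$ is then the projection retraction of Absil and Malick
\cite{AM}. Most recently, Zheng and Chen \cite{ZC} established
\begin{equation}\label{eq:four}
 \|\Psi(x+\eta)-P_\M(x+\eta)\|=O(\|\eta\|^4)
\end{equation}
for AP, for relaxed and generalized AP, and for all their stable polynomial
accelerations.

The exponent in \eqref{eq:four} is the same for all these methods, although
they contain arbitrarily many free parameters. In \cite{ZC} the parameters
are chosen for speed. Could they be chosen to raise the exponent, as the
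coefficients of a Runge--Kutta method are? To give the question its natural
scope, write $F_i(y)=y-P_i(y)$ and consider all maps of the form
\begin{equation}\label{eq:cycle}
 Y_k=y-\sum_{l<k}a_{kl}F_{i_l}(Y_l)\quad(1\le k\le L),
 \qquad
 H(y)=y-\sum_{k=1}^Lb_kF_{i_k}(Y_k),
\end{equation}
with $i_k\in\{1,2\}$ and real constants $a_{kl},b_k$. We call
\eqref{eq:cycle} a \emph{cycle with $L$ projections}. Every expression
obtained from $y$ by projections and constant affine combinations is a cycle.
Examples include averaged projections, generalized AP, the Douglas--Rachford
map, and both realizations of Chebyshev acceleration in \cite{ZC}.

Studying all constant-coefficient formulas at once follows Ryu \cite{Ryu} and
Malitsky and Tam \cite{MT}. Their impossibility theorems for resolvent
splittings concern whether a formula can encode the solution set. Here every
stable cycle finds a solution, and the issue is which one it finds. We know
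of no earlier lower bound on this error for a class of algorithms, and of no
earlier cycle that improves on \eqref{eq:four}. We prove the following.

\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{The maximal order.}
Suppose that $\M$ has codimension at least three. If a cycle with $L$
projections must handle more than $L/2$ values of the principal angles, it
cannot replace $O$ by $o$ in \eqref{eq:four} (Theorem~\ref{thm:barrier}).
Thus four is the maximal order on every interval of angles, however short.
The same holds for momentum methods (Theorem~\ref{thm:memory}).
For a finite set of angles, and in codimension two, every order is attainable
(Theorems~\ref{thm:finite} and~\ref{thm:hyper}).

\item \emph{Order versus rate for hypersurfaces.}
For each $r\ge0$ we construct one cycle that converges locally and has order
$2r+4$ for all transversal pairs of hypersurfaces. At intersection angle
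$\theta$, its spectral gap is asymptotic to $\theta^{2r+2}/2$. Every cycle
with error $o(\|\eta\|^{2r+2})$ has gap $O(\theta^{2r+2})$, so the exponent is
exact (Theorem~\ref{thm:hyper}).

\item \emph{The optimal constant.}
Among cycles that halve the normal error, we find the smallest constant in
\eqref{eq:four} up to an absolute factor (Theorem~\ref{thm:minimax}).
It decays at the Chebyshev rate. A cycle attaining it has the Chebyshev
contraction factor and costs two projections more than the cycles of
\cite{ZC}. The constants of the latter do not decay, and in the factorized
case they depend strongly on the root ordering (Corollary~\ref{cor:cheb}).
The nonlinear effect of the ordering is left aside in \cite[Remark~4.12]{ZC}.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:error}
computes the leading error of a cycle. Section~\ref{sec:barrier} proves the
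barrier, Section~\ref{sec:high} constructs cycles of arbitrary order, and
Section~\ref{sec:const} treats the error constants.

\section{Geometric and spectral preliminaries}\label{sec:prelim}

\subsection{Transversal pairs and principal planes}

A \emph{pair} consists of two $C^\infty$ embedded submanifolds
$\M_1,\M_2\subset\E$ of codimensions $d_1,d_2\ge1$, together with a point $x$
at which they meet transversally. We assume $\dim\M\ge1$ and work near $x$.
Put
\[
 N_i=N_x\M_i,\qquad N=N_x\M=N_1\oplus N_2,\qquad \delta(y)=\dist(y,\M).
\]
Let $Q_i$ be the orthogonal projector onto $N_i$, and let $\Pi_i=I-Q_i$.
The maps $P_i$ and $P_\M$ are smooth near $x$, with $DF_i(x)=Q_i$ and
$DP_\M(x)=P_{T_x\M}$ \cite{LM}. We write $\II_i$ and $\II$ for the second
fundamental forms of $\M_i$ and $\M$ at $x$. A subscript $z$ denotes the
corresponding object at a nearby point $z\in\M$. Writing $\M$ as a graph over
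$T_x\M$ gives
\begin{equation}\label{eq:normal}
 x+\eta-P_\M(x+\eta)=-\tfrac12\II(\eta,\eta)+O(\|\eta\|^3),
 \qquad \eta\in T_x\M.
\end{equation}

The space $N$ is an orthogonal sum of planes and lines invariant under $Q_1$
and $Q_2$ \cite{Halmos}. There are $\min\{d_1,d_2\}$ \emph{principal planes}.
Each is spanned by unit vectors $\nu_i\in N_i$ with
$\ip{\nu_1}{\nu_2}=\cos\vartheta$, where $\vartheta\in(0,\pi/2]$ is its
principal angle. In such a plane, $t_i$ denotes a unit vector orthogonal to
$\nu_i$. Each of the $|d_1-d_2|$ lines lies in the larger of $N_1,N_2$ and is
orthogonal to the smaller. The least principal angle is the Friedrichs angle.
The self-adjoint operators
\begin{equation}\label{eq:compress}
 Q_2\Pi_1Q_2\ \text{ on }N_2,\qquad
 \Pi_1Q_2\Pi_1\ \text{ on }N\cap N_1^\perp
\end{equation}
have the eigenvalues $\sin^2\vartheta$, together with $1$ if $d_2>d_1$.

For a nonempty set $\Theta\subset(0,\pi/2]$, let $\cP(d_1,d_2,\Theta)$ be the
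class of pairs with codimensions $d_1,d_2$ whose principal angles at $x$ all
lie in $\Theta$. A cycle designed for this class may depend on $d_1$, $d_2$,
and $\Theta$.

\subsection{Stability and order}

We use one convergence theorem from the literature.

\begin{theorem}[{\cite[Theorem~3.1]{ZC}}]\label{thm:ZC}
Let a smooth map $H$ fix a smooth submanifold $\M$ pointwise near $x\in\M$,
and suppose that $P_{N_x\M}DH(x)|_{N_x\M}$ has spectral radius less than one.
Then $\Psi=\lim_{\ell\to\infty}H^\ell$ exists near $x$, is $C^2$, and takes
values in $\M$. For some $C>0$ and $q\in(0,1)$,
\begin{equation}\label{eq:rate}
 \|H^\ell(y)-\Psi(y)\|\le Cq^\ell\dist(y,\M),\qquad \ell\ge0.
\end{equation}
\end{theorem}

For a cycle \eqref{eq:cycle}, the maps $Y_k$ and $H$ fix $\M$ pointwise.
Their derivatives at $x$ preserve $N$, where they are given by
\begin{equation}\label{eq:linear}
 V_k=I-\sum_{l<k}a_{kl}Q_{i_l}V_l,\qquad
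 A=I-\sum_kb_kQ_{i_k}V_k.
\end{equation}

\begin{definition}[Stability and order]
A cycle is \emph{stable} for a pair if its \emph{spectral gap} $1-\spr(A)$ is
positive, where $\spr$ is the spectral radius. Its \emph{error} is then
$\|\Psi(x+\eta)-P_\M(x+\eta)\|$, as a function of $\eta\in T_x\M$.
The cycle has \emph{order $p$} on a class if, for each pair in the class, it
is stable and has error $O(\|\eta\|^p)$.
\end{definition}

The error is the sum of the displacements of the nearest point:
\begin{equation}\label{eq:telescope}
 \Psi(y)-P_\M(y)=\sum_{\ell\ge0}
 \bigl[P_\M(H^{\ell+1}(y))-P_\M(H^\ell(y))\bigr].
\end{equation}
By \eqref{eq:normal} and \eqref{eq:rate}, a stable cycle satisfying
$P_\M\circ H-P_\M=O(\delta^j)$ near $x$ therefore has error
$O(\|\eta\|^{2j})$.

\section{The leading error of the limiting map}\label{sec:error}

The iterates slide along $\M$ because $F_i(y)$ has a small tangential
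component. For $j\ge1$, call a pair \emph{$j$-flat} if
$P_{T_z\M}F_i(z+n)=O(\|n\|^{j+1})$ for $i=1,2$, uniformly for $z\in\M$ near
$x$ and small $n\in N_z\M$. In that case Taylor's theorem gives
\begin{equation}\label{eq:G}
 P_{T_z\M}F_i(z+n)=-G_{i,z}(n)+O(\|n\|^{j+2}),
\end{equation}
where $G_{i,z}$ is a homogeneous polynomial map of degree $j+1$ that depends
smoothly on $z$. Write $G_i=G_{i,x}$.

\begin{proposition}[Leading error]\label{prop:error}
For a $j$-flat pair and a stable cycle, define on $N$
\begin{equation}\label{eq:K}
 K(n)=\sum_kb_kG_{i_k}(V_kn),\qquad
 \Delta(n)=\sum_{\ell\ge0}K(A^\ell n).
\end{equation}
Then, for $\eta\in T_x\M$ and $t\to0$,
\begin{equation}\label{eq:error}
 \Psi(x+t\eta)-P_\M(x+t\eta)
 =t^{2j+2}\Delta\bigl(-\tfrac12\II(\eta,\eta)\bigr)+o(t^{2j+2}).
\end{equation}
Every pair is $1$-flat, and for $j=1$,
\begin{equation}\label{eq:G1}
 \ip{G_i(n)}{\xi}=\ip{\II_i(\xi,\Pi_in)}{Q_in},\qquad \xi\in T_x\M.
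\end{equation}
\end{proposition}

\begin{proof}
Let $y=z+n$ with $n\in N_z\M$. Write $Y_k=z+n_k+\xi_k$, where
$\xi_k\in T_z\M$ and $n_k=V_{k,z}n+O(\|n\|^2)$ is normal.
Suppose $\xi_k=O(\|n\|^{j+1})$, as is true for $k=1$.
Since $P_{T_z\M}DF_i(z)=0$, removing $\xi_k$ from the argument changes
$P_{T_z\M}F_i(Y_k)$ by $O(\|n\|\|\xi_k\|)$. Hence
\[
 P_{T_z\M}F_i(Y_k)=-G_{i,z}(V_{k,z}n)+O(\|n\|^{j+2}).
\]
By induction this holds for all $k$. Thus $H(y)=z+n'+\xi$, with $n'$ normal
and $\xi=K_z(n)+O(\|n\|^{j+2})$ tangent. We have $P_\M(z+n')=z$, and
$DP_\M=P_{T_z\M}+O(\|n\|)$ on the segment from $z+n'$ to $H(y)$. Therefore
\begin{equation}\label{eq:onestep}
\begin{aligned}
 P_\M(H(y))-P_\M(y)&=K_z(n)+O(\|n\|^{j+2}),\\
 H(y)-P_\M(H(y))&=A_zn+O(\|n\|^2).
\end{aligned}
\end{equation}
Now take $y=x+t\eta$ and $n_*=-\frac12\II(\eta,\eta)$.
By \eqref{eq:normal} and \eqref{eq:onestep}, the $\ell$th term of
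\eqref{eq:telescope}, divided by $t^{2j+2}$, tends to $K(A^\ell n_*)$.
By \eqref{eq:rate}, this quotient is $O(q^{\ell(j+1)})$ uniformly in small
$t$. Dominated convergence gives \eqref{eq:error}.

For the last assertion, $P_i(x+n)=x+\Pi_in+O(\|n\|^2)$. The graph
representation of $\M_i$ shows that its tangent space at this point contains
a vector $\xi+\II_i(\xi,\Pi_in)+O(\|n\|^2)$. That vector is orthogonal to
$F_i(x+n)=Q_in+O(\|n\|^2)$, which gives \eqref{eq:G} and \eqref{eq:G1} at
$x$. The same computation applies uniformly at nearby points.
\end{proof}

Since $K=\Delta-\Delta\circ A$, the map $\Delta$ vanishes identically if and
only if $K$ does. Our lower bounds use the following pairs, in which the
normal spaces, the curvature of $\M$, and the maps $G_i$ are prescribed
independently.

\begin{lemma}[Test pairs]\label{lem:test}
Let $N=N_1\oplus N_2$ be a Euclidean space, let $n_*\in N$, and let
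$\varphi_i:N\cap N_i^\perp\to N_i$ be homogeneous polynomial maps of degree
$j\ge1$. In $\E=\R e\oplus N$, where $e$ is a unit vector orthogonal to $N$,
there is an analytic $j$-flat pair with normal spaces $N_1,N_2$ such that
\[
 -\tfrac12\II(e,e)=n_*,\qquad G_i(n)=\ip{\varphi_i(\Pi_in)}{Q_in}\,e.
\]
If $j=1$, then $\II_i(e,v)=\varphi_i(v)$ for $v\in N\cap N_i^\perp$.
\end{lemma}

\begin{proof}
Put $\kappa=-2n_*$. Let $\gamma$ be the unit-speed circle or line with
$\gamma(0)=0$, $\gamma'(0)=e$, and $\gamma''(0)=\kappa$. Let $\Omega(u)$ be
the rotation in the plane of the circle that takes $e$ to $\gamma'(u)$, with
$\Omega=I$ for a line. Then $\Omega'(u)n=-\ip{\kappa}{n}\gamma'(u)$ for
$n\in N$. Near $x=0$, parametrize $\M_i$ by
\[
 (u,v)\longmapsto\gamma(u)+\Omega(u)\bigl(v+u\varphi_i(v)\bigr),
 \qquad v\in N\cap N_i^\perp.
\]
Its normal space at $0$ is $N_i$. Both manifolds contain $\gamma$, so
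transversality shows that $\M$ coincides locally with $\gamma$.

Let $y=\gamma(u_0)+\Omega(u_0)n$, and let $(u,v)$ be the parameters of
$P_i(y)$. Then $u-u_0$ and $v$ are $O(\|n\|)$. The vector $F_i(y)$ is
orthogonal to the $u$-derivative of the parametrization, so
\begin{equation}\label{eq:testorth}
 (1+O(\|n\|))\ip{F_i(y)}{\gamma'(u)}
 =-\ip{F_i(y)}{\Omega(u)\varphi_i(v)}=O(\|n\|^{j+1}).
\end{equation}
Also
$\ip{F_i(y)}{\gamma'(u)}=\ip{y-\gamma(u)}{\gamma'(u)}=(u_0-u)(1+O(\|n\|))$.
Hence $u-u_0=O(\|n\|^{j+1})$, and replacing $u$ by $u_0$ in
\eqref{eq:testorth} costs $O(\|n\|^{j+2})$. This proves $j$-flatness.
At $u_0=0$, substituting $F_i(y)=Q_in+O(\|n\|^2)$ and
$v=\Pi_in+O(\|n\|^2)$ gives $G_i$. The last claim follows by comparison with
\eqref{eq:G1}.
\end{proof}

The map $\Delta$ of a test pair does not depend on $n_*$. If $K\not\equiv0$,
we can therefore choose $n_*$ with $\Delta(n_*)\ne0$, and the error of the
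resulting pair is not $o(\|\eta\|^{2j+2})$. Products with a Euclidean factor
give examples with any larger $\dim\M$.

\section{The order barrier}\label{sec:barrier}

\subsection{Stationary cycles}

\begin{theorem}[Order barrier]\label{thm:barrier}
Let $d_1+d_2\ge3$, and let a cycle with $L$ projections be stable on
$\cP(d_1,d_2,\Theta)$. If $\Theta$ has more than $L/2$ elements, then the
class contains an analytic pair for which, for some $\eta\in T_x\M$,
\begin{equation}\label{eq:barrier}
 \lim_{t\to0}t^{-4}\|\Psi(x+t\eta)-P_\M(x+t\eta)\|>0.
\end{equation}
\end{theorem}

The smallest case is a surface and a hypersurface in $\R^4$. The obstruction
is the part of $K$ that couples one principal plane to the rest of $N$.
It depends polynomially on $\cos^2\vartheta$, where $\vartheta$ is the angle
of that plane. Its value at $\vartheta=0$ is the step that the cycle takes on
the rest of $N$, and stability forbids this step to vanish.

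\begin{lemma}[Coupling polynomials]\label{lem:coupling}
Let $N=U\oplus W$ be an orthogonal sum invariant under $Q_1,Q_2$, where $U$ is
a principal plane of variable angle $\vartheta$ and the projectors on $W$ are
fixed. Given a cycle with $L$ projections and $w\in W$, there are polynomials
$Z_i:\R\to W\cap N_i$ of degree at most $L/2$ such that
\begin{equation}\label{eq:Z1}
 Z_1(1)+Z_2(1)=(I-A)w.
\end{equation}
For a unit vector $w'\in W\cap N_i$, the test pair with
$\varphi_i(v)=\ip{v}{t_i}w'$, $t_i\in U$, and $\varphi_{3-i}=0$ satisfies
\begin{equation}\label{eq:Z2}
 K(\sigma t_i+w)=\sigma\ip{Z_i(\cos^2\vartheta)}{w'}\,e,\qquad\sigma\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=\cos^2\vartheta$. By \eqref{eq:linear}, $V_k-I$ is a fixed linear
combination of nonempty alternating words in $Q_1,Q_2$ of length at most
$k-1$. For such a word $B$, the number $\ip{Bt_i}{t_i}$ is zero unless $B$
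begins and ends with $Q_{3-i}$. In that case $B$ has odd length $2r+1$, and
$\ip{Bt_i}{t_i}=(1-\lambda)\lambda^r$. Thus
$g_k(\lambda):=\ip{V_kt_{i_k}}{t_{i_k}}$ is a polynomial of degree at most
$k/2$ with $g_k(1)=1$. Set
\[
 Z_i(\lambda)=\sum_{k:\,i_k=i}b_kg_k(\lambda)Q_iV_kw.
\]
Equation \eqref{eq:Z1} follows from \eqref{eq:linear}. Equation \eqref{eq:Z2}
follows from \eqref{eq:K} and Lemma~\ref{lem:test}, because each $V_k$
preserves $U$ and $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Fix $W$ with $\dim(W\cap N_i)=d_i-1$ and with all its principal angles, if
any, in $\Theta$. Since $d_1+d_2\ge3$, there is a nonzero $w\in W$.
Stability gives $(I-A)w\ne0$, so by \eqref{eq:Z1} some $Z_i$ is not the zero
polynomial. It has at most $L/2$ zeros. Hence $Z_i(\cos^2\vartheta)\ne0$ for
some $\vartheta\in\Theta$. By \eqref{eq:Z2}, a test pair in the class has
$K\not\equiv0$. Choose $n_*$ with $\Delta(n_*)\ne0$ and apply
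\eqref{eq:error} with $\eta=e$.
\end{proof}

\subsection{Methods with memory}

A \emph{cycle with memory} acts on $R$ stored points
$(y^1,\dots,y^R)\in\E^R$ by
\[
 Y_k=\sum_{\beta}c_{k\beta}y^\beta-\sum_{l<k}a_{kl}F_{i_l}(Y_l),\qquad
 y^\alpha_{\rm new}=\sum_\beta C_{\alpha\beta}y^\beta
 -\sum_kb_{\alpha k}F_{i_k}(Y_k),
\]
where each row of $(c_{k\beta})$ and of $C$ sums to one. It fixes the diagonal
$\{(z,\dots,z):z\in\M\}$. Its derivative at $(x,\dots,x)$ is an $R\times R$
matrix $\mathbf A(Q_1,Q_2)$ of polynomials in the projectors, with
$\mathbf A(0,0)=C$. We call the method \emph{stable} if Theorem~\ref{thm:ZC}
applies to the diagonal. Equivalently, $1$ is a simple eigenvalue of $C$, the
other eigenvalues of $C$ lie in the open unit disk, and
$\spr(\mathbf A|_{N^R})<1$. The iteration from $(y,\dots,y)$ then converges to
a point $(\Psi(y),\dots,\Psi(y))$.

\begin{theorem}[Barrier with memory]\label{thm:memory}
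Let $d_1+d_2\ge3$ and let $\Theta$ be infinite. If a cycle with memory is
stable on $\cP(d_1,d_2,\Theta)$ and $\spr(\mathbf A(1,1))\le1$, then
\eqref{eq:barrier} holds for some pair in the class and some $\eta$.
\end{theorem}

The last hypothesis excludes exponential growth in directions normal to both
manifolds. Such directions appear whenever the problem is placed in a larger
ambient space. The hypothesis follows from stability for momentum methods
built from $S$, since $DS(x)$ vanishes on $N_2$.

\begin{proof}
Choose $\pi\in\R^R$ with $\pi^TC=\pi^T$ and $\sum_\alpha\pi_\alpha=1$, and put
$b_k=\sum_\alpha\pi_\alpha b_{\alpha k}$. Let $Y_{k,\ell}$ be the $k$th stage
of iteration $\ell$, and let $V_{k,\ell}$ be its derivative with respect to
$y$ at $x$. Summing the changes of $\sum_\alpha\pi_\alpha y^\alpha$ gives
\begin{equation}\label{eq:memsum}
 \Psi(y)=y-\sum_{\ell,k}b_kF_{i_k}(Y_{k,\ell}),\qquad
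 w=\sum_{\ell,k}b_kQ_{i_k}V_{k,\ell}w\quad(w\in N).
\end{equation}
The second identity comes from the linearized iteration, which tends to zero
on $N^R$.

Let $z=P_\M(y)$. By \eqref{eq:rate}, $F_{i_k}(Y_{k,\ell})$ has norm
$O(q^\ell\delta(y))$ and is normal to $\M_{i_k}$ at a point within
$O(\delta(y))$ of $z$. Its component in $T_z\M$ is thus
$O(q^\ell\delta(y)^2)$. For fixed $k,\ell$, this component has the expansion
found in the proof of Proposition~\ref{prop:error} with $j=1$. The normal
component of $\Psi(y)-z$ is quadratic in the tangential one, because both
points lie on $\M$. Dominated convergence therefore gives \eqref{eq:error}
with $j=1$ and $\Delta(n)=\sum_{\ell,k}b_kG_{i_k}(V_{k,\ell}n)$.

Choose $W$ and $w\ne0$ as before. Identify $U$ with $\R^2$, take
$\nu_1=(1,0)$ and $\nu_2=(\cos\vartheta,\sin\vartheta)$, and obtain $t_i$ by
rotating $\nu_i$ through $\pi/2$. The test pairs of Lemma~\ref{lem:coupling}
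have $\Delta(t_i+w)=\ip{\widetilde Z_i(\vartheta)}{w'}e$, where
\[
 \widetilde Z_i(\vartheta)=\sum_\ell\sum_{k:\,i_k=i}
 b_k\ip{V_{k,\ell}t_i}{t_i}\,Q_iV_{k,\ell}w.
\]
Put $B(\vartheta)=\mathbf A|_{U^R}\otimes\mathbf A|_{W^R}$.
The series is a linear function of $\sum_\ell B(\vartheta)^\ell$ whose
coefficients are trigonometric polynomials. By Cramer's rule,
$\det(I-B)\widetilde Z_i$ equals one fixed trigonometric polynomial wherever
$\spr(B(\vartheta))<1$. This inequality holds on $\Theta$. It also holds at
$\vartheta=0$, where $\mathbf A|_{U^R}=C\oplus\mathbf A(1,1)$.
There $V_{k,\ell}t_i=t_i$, so \eqref{eq:memsum} gives
$\widetilde Z_1(0)+\widetilde Z_2(0)=w\ne0$. Hence some $\widetilde Z_i$ has
only finitely many zeros in $\Theta$, and we conclude as before.
\end{proof}

\begin{remark}
Dykstra's algorithm \cite{BD} computes the exact projection onto an
intersection of convex sets. It lies outside Theorem~\ref{thm:memory} because
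its correction vectors need not tend to zero. The theorem concerns methods
whose limiting state retains nothing except the point of $\M$ that they find.
\end{remark}

\section{Cycles of arbitrary order}\label{sec:high}

Theorem~\ref{thm:barrier} leaves two cases: finitely many angles, and two
hypersurfaces. Neither has a barrier.

\begin{theorem}[Finitely many angles]\label{thm:finite}
If $\Theta$ is finite, then for every $p$ some cycle has order $p$ on
$\cP(d_1,d_2,\Theta)$ for all $d_1,d_2$.
\end{theorem}

\begin{theorem}[Order and rate for hypersurfaces]\label{thm:hyper}
Let $r\ge0$ be an integer.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a cycle of order $2r+4$ on $\cP(1,1,(0,\pi/2])$ with
\[
 A=I-\sin^{2r}\!\vartheta\,(Q_1+Q_2).
\]
Its spectral gap is asymptotic to $\vartheta^{2r+2}/2$ as
$\vartheta\downarrow0$.
\item Let $\Theta$ accumulate at $0$. If a cycle is stable with error
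$o(\|\eta\|^{2r+2})$ for every pair in $\cP(1,1,\Theta)$, then its spectral
gap is $O(\vartheta^{2r+2})$ as $\vartheta\downarrow0$ in $\Theta$.
\end{enumerate}
\end{theorem}

Consequently, the supremum of the orders attainable on $\cP(d_1,d_2,\Theta)$
is four when $d_1+d_2\ge3$ and $\Theta$ is infinite, and it is infinite
otherwise. Both constructions express $P_\M(y)$ through an equation for a
Lagrange multiplier and evaluate that equation by cycles.

\subsection{Realizable fields and the multiplier equation}

Fix a class of pairs. A \emph{field} assigns to each pair a smooth
$\E$-valued map $w$, defined near $x$ and vanishing on $\M$. In particular,
$w=O(\delta)$. A field is \emph{realizable} if for every $J$ there is one
cycle $H$ such that, for every pair,
\[
 H(y)=y+w(y)+O(\delta(y)^J)\qquad\text{near }x.
\]
The implied constant and the neighborhood may depend on the pair.

\begin{lemma}[Operations on realizable fields]\label{lem:ops}
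Let $w,w'$ be realizable.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Constant linear combinations of $w,w'$ are realizable, and so is
$F_i(y+w(y))$.
\item Let $\Phi(y,\tau)=\psi(y,\tau_1w(y),\tau_2w'(y))$, where $\psi$ is
smooth near $(x,0,0)$ and may depend on the pair. If $\Phi(\cdot,\tau)$ is
realizable for each $\tau\in\R^2$, then so is each Taylor coefficient of
$\Phi$ at $\tau=0$.
\item The field $DF_i(y+w(y))\,w'(y)$ is realizable.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), concatenate the stages of two cycles, or append one stage to a cycle.
For (ii), at each fixed $\tau$ the map $\Phi$ differs by $O(\delta^{J+1})$
from its Taylor polynomial of degree $J$ in $\tau$. Interpolation on
$\{0,\dots,J\}^2$ expresses each coefficient, up to $O(\delta^{J+1})$, as a
linear combination of values of $\Phi$ with universal weights.
For (iii), apply (ii) to $F_i(y+w+\tau_2w')$.
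\end{proof}

Let $\mathcal L_y$ be the normal space of $\M_2$ at $P_2(y)$, so that
$DF_2(P_2(y))$ is the orthogonal projector onto $\mathcal L_y$.
For $(y,w)$ near $(x,0)$, the implicit-function theorem gives a unique
solution $X=X(y,w)$ near $x$, depending smoothly on $(y,w)$, of
\begin{equation}\label{eq:X}
 X=P_1\bigl(y-DF_2(X)w\bigr).
\end{equation}
Define
\[
 f(y,w)=DF_2(P_2(y))\,F_2(X(y,w))\in\mathcal L_y,\qquad
 g(y,w)=DF_2(X(y,w)).
\]

\begin{lemma}[Multiplier equation]\label{lem:mult}
If $w,w'$ are realizable, then so are $X(y,w)-y$, $f(y,w)$, and $g(y,w)w'$.
Moreover, $D_wf(x,0)=-Q_2\Pi_1Q_2$, and there is a smooth
$w_*(y)\in\mathcal L_y$ with $w_*=O(\delta)$ such that, for $z=P_\M(y)$,
\begin{equation}\label{eq:root}
 X(y,w_*)=z,\qquad f(y,w_*)=0,\qquad g(y,w_*)=Q_{2,z}.
\end{equation}
\end{lemma}

\begin{proof}
For $w=O(\delta)$, the right side of \eqref{eq:X} has Lipschitz constant
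$O(\delta)$ in $X$. Iterating it $J$ times from $y$ gives $X(y,w)$ up to
$O(\delta^{J+1})$. By Lemma~\ref{lem:ops}, each iterate differs from $y$ by a
realizable field. Thus $X(y,w)-y$ is realizable, and the same lemma handles
$f$ and $g$. Differentiating \eqref{eq:X} gives $D_wX(x,0)=-\Pi_1Q_2$, and
hence the formula for $D_wf$.

Write $y-z=a+b$ with $a\in N_z\M_1$ and $b\in N_z\M_2$. Near $x$, the
projector $Q_{2,z}$ maps $\mathcal L_y$ isomorphically onto $N_z\M_2$. Let
$w_*$ be the preimage of $b$. Then $P_1(y-DF_2(z)w_*)=P_1(z+a)=z$, which
proves \eqref{eq:root}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\Phi_y$ be the composition, in a fixed order, of the maps
\[
 w\longmapsto w+f(y,w)/\sin^2\vartheta,\qquad
 \vartheta\in\Theta\cup\{\pi/2\}.
\]
It preserves $\mathcal L_y$ and fixes $w_*(y)$. By \eqref{eq:compress}, its
derivative along $\mathcal L_y$ vanishes at $(y,w)=(x,0)$. This derivative is
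therefore $O(\|y-x\|+\|w\|)$, and induction gives
$\Phi_y^p(0)-w_*=O(\|y-x\|^{p+1})$ for each integer $p$.
The field $\Phi_y^p(0)$ is realizable. By Lemma~\ref{lem:mult}, some cycle
satisfies $H(y)=P_\M(y)+O(\|y-x\|^p)$. For $p\ge2$ it has $A=0$ and is stable.
Its limiting map is Lipschitz and fixes $\M$, so
\[
 \Psi(y)-P_\M(y)=\Psi(H(y))-\Psi(P_\M(y))=O(\|y-x\|^p).\qedhere
\]
\end{proof}

\subsection{The construction for hypersurfaces}

When the angle is unknown, a cycle cannot divide by $\sin^2\vartheta$.
For hypersurfaces, however, the multiplier equation is scalar, and the
division can be omitted: any approximation to a normal vector at $P_\M(y)$
will serve as a step, whatever its length. We obtain one from the numerator
of the classical K\"onig--Householder root-finding formula \cite{Householder}.
In the rest of this section, $c=\cos\vartheta$ and $s=\sin\vartheta$.

\begin{proof}[Proof of Theorem~\ref{thm:hyper}\textup{(i)}]
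Let $\nu=\nu(y)$ be a smooth unit vector spanning $\mathcal L_y$. Define a
scalar function $\hat f$ and a vector function $\hat g$ of a real variable by
\[
 f(y,\beta\nu)=\hat f(\beta)\nu,\qquad g(y,\beta\nu)\nu=\hat g(\beta).
\]
Let $f_j(y)$ and $g_j(y)$ be their Taylor coefficients at $\beta=0$.
Put $e_j=f_jf_0^{\,j-1}$ for $j\ge1$, and define a formal power series by
\[
 h(\tau)=\sum_{j\ge0}h_j\tau^j=\Bigl(1+\sum_{j\ge1}e_j\tau^j\Bigr)^{-1}.
\]
Each $h_j$ is a universal polynomial in $e_1,\dots,e_j$.
With $F_2(y)=\mu_0\nu$, set
\begin{equation}\label{eq:W}
 W_2(y)=\mu_0\sum_{j=0}^rh_{r-j}f_0^{\,j}g_j.
\end{equation}

\emph{Realizability.}
Call a scalar function $\mu$ admissible if $\mu\nu$ is realizable.
Both $\mu_0$ and $f_0$ are admissible. If $\mu$ is admissible, the coefficient
of $\tau_1^{j-1}\tau_2$ in $f(y,\tau_1f_0\nu+\tau_2\mu\nu)$ is $je_j\mu\nu$.
By Lemmas~\ref{lem:ops} and~\ref{lem:mult}, $e_j\mu$ is admissible.
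It follows that every $h_l\mu_0$ is admissible. The $j$th term of
\eqref{eq:W} is the coefficient of $\tau_1^j$ in
$g(y,\tau_1f_0\nu)[h_{r-j}\mu_0\nu]$. Thus $W_2$ is realizable.

\emph{Accuracy.}
For a smooth function $\chi(\beta)$ with Taylor coefficients $\chi_j$ at $0$,
let
\[
 \Lambda(\chi)=\sum_{j=0}^rh_{r-j}f_0^{\,j}\chi_j.
\]
This is the coefficient of $\tau^r$ in $h(\tau)\chi(f_0\tau)$.
The formal identity $h(\tau)\hat f(f_0\tau)=f_0$ gives
\[
 \Lambda(1)=h_r,\qquad \Lambda(\hat f\chi)=f_0^{\,r+1}\chi_r.
\]
Write $w_*=\beta_*\nu$. Since $f_1(x)=-s^2\ne0$, the zero $\beta_*$ of
$\hat f$ is simple. Hence $\hat g-\hat g(\beta_*)=\hat f\chi$, with $\chi$
smooth in $(y,\beta)$ near $(x,0)$. Apply $\Lambda$, multiply by $\mu_0$, and
use \eqref{eq:root}. Since $\mu_0$ and $f_0$ are $O(\delta)$,
\begin{equation}\label{eq:Wnormal}
 W_2(y)=\mu_0h_rQ_{2,z}\nu+O(\delta(y)^{r+2}),\qquad z=P_\M(y).
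\end{equation}
At $y=x$ we have $e_1=-s^2$ and $e_j=0$ for $j\ge2$. Therefore
$h_r(x)=s^{2r}$ and $DW_2(x)=s^{2r}Q_2$.

\emph{The cycle.}
Define $W_1$ by exchanging the manifolds, and choose a cycle with
$H(y)=y-W_1(y)-W_2(y)+O(\delta^{r+2})$. Its normal block is
$I-s^{2r}(Q_1+Q_2)$. The eigenvalues $1-s^{2r}(1\pm c)$ lie in $(-1,1)$ and
give the stated gap. By \eqref{eq:Wnormal}, $H(y)$ lies within
$O(\delta^{r+2})$ of $z+N_z\M$, on which $P_\M$ is locally constant.
Thus $P_\M\circ H-P_\M=O(\delta^{r+2})$, and \eqref{eq:telescope} gives order
$2r+4$.
\end{proof}

\begin{remark}[Order six with twelve projections]
The general construction makes no attempt to save projections.
For $r=1$ one can instead take $H(y)=y-W_1(y)-W_2(y)$ with
\[
 W_1(y)=F_1\bigl(P_1P_2P_1y+F_1y\bigr)
 -F_1\bigl(P_1y+F_1(P_2P_1y+F_2y)\bigr),
\]
and with $W_2$ defined by exchanging the indices. On $N$, the arguments of the
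two outer copies of $F_1$ have derivatives $c^2\Pi_1+Q_1$ and $\Pi_1+c^2Q_1$.
Hence $DW_1(x)=s^2Q_1$, while their contributions to $K$ cancel by the
bilinearity of \eqref{eq:G1}. The cancellation holds at every $z\in\M$ near
$x$, so \eqref{eq:onestep} and \eqref{eq:telescope} give order six.
\end{remark}

\subsection{Optimality of the spectral gap}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}\textup{(ii)}]
Use the coordinates $u_i=\ip{n}{\nu_i}$ on $N$. Induction in
\eqref{eq:linear} gives
\[
 V_kn=n-\alpha_k\nu_1-\beta_k\nu_2,\qquad (I-A)n=\alpha\nu_1+\beta\nu_2,
\]
where $\alpha_k,\beta_k,\alpha,\beta\in\R[c,u_1,u_2]$ are linear in
$(u_1,u_2)$. Put
\[
 m_k=b_k\ip{V_kn}{\nu_1}=b_k(u_1-\alpha_k-c\beta_k),\qquad \sigma=u_2-cu_1.
\]
Then $\alpha=\sum_{i_k=1}m_k$. With $t_1=(\nu_2-c\nu_1)/s$, we also have
$s\ip{V_kn}{t_1}=\sigma-s^2\beta_k$.

For $1\le j\le r$, consider the test pairs with
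$\varphi_1(v)=\ip{v}{t_1}^j\nu_1$ and $\varphi_2=0$. The hypothesis forces
$K\equiv0$ for these pairs, that is,
\begin{equation}\label{eq:conditions}
 \sum_{i_k=1}m_k(\sigma-s^2\beta_k)^j=0,\qquad j=1,\dots,r.
\end{equation}
Expand $(s^2\beta_k)^r=(\sigma-(\sigma-s^2\beta_k))^r$ by the binomial
theorem and use \eqref{eq:conditions}. This gives
\[
 (1-c^2)^r\sum_{i_k=1}m_k\beta_k^r=\sigma^r\alpha.
\]
The equation holds for all $u_1,u_2$ and infinitely many $c$, so it is a
polynomial identity. The prime $1-c$ does not divide $\sigma$. Hence
$(1-c)^r$ divides $\alpha$, and by symmetry it divides $\beta$.
In the basis $\nu_1,\nu_2$ we therefore have
\[
 I-A=(1-c)^rB(c),\qquad
 B(c)=B_0(c)\begin{pmatrix}1&c\\c&1\end{pmatrix},
\]
with a real polynomial matrix $B_0$. In particular, $\det B(c)=O(1-c)$.

If $\operatorname{tr}B(1)\ne0$, one eigenvalue of $B(c)$ stays away from zero
as $c\to1$, and the other is $O(1-c)$. If $\operatorname{tr}B(1)=0$, some
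eigenvalue has real part at most $\frac12\operatorname{tr}B(c)=O(1-c)$.
In both cases an eigenvalue $\mu$ satisfies
$\operatorname{Re}\mu\le C(1-c)$, and
\[
 1-\spr(A)\le1-|1-(1-c)^r\mu|\le C(1-c)^{r+1}=O(\vartheta^{2r+2}).\qedhere
\]
\end{proof}

\section{Error constants and Chebyshev acceleration}\label{sec:const}

In general codimension the quartic term cannot be removed, so we ask how small
it can be made. Fix $\theta\in(0,\pi/2)$. Let $\cP_\theta$ consist of all
pairs with Friedrichs angle at least $\theta$ that satisfy the normalization
\[
 \|\II_i(\xi,v)\|\le\|\xi\|\|v\|,\qquad
 \xi\in T_x\M,\quad v\in N\cap N_i^\perp,\quad i=1,2.
\]
We take $j=1$ throughout, so that $\|G_i(n)\|\le\|\Pi_in\|\|Q_in\|$ by
\eqref{eq:G1}. For a cycle that is stable on $\cP_\theta$, define
\[
 \Gamma_\theta(H)=\sup_{\cP_\theta}\ \sup_{n\in N,\ \|n\|=1}\|\Delta(n)\|.
\]
By \eqref{eq:error}, the quartic term has norm at most
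$\frac14\Gamma_\theta(H)\|\II(\eta,\eta)\|^2$.

Put $\rho=\cos^2\theta$, let $T_m$ be the Chebyshev polynomial of the first
kind, and write
\[
 q_m=\frac1{T_m(2/\rho-1)}=\frac1{T_{2m}(1/\cos\theta)},\qquad
 p_m(\lambda)=q_mT_m(2\lambda/\rho-1)=\prod_{j=1}^m(1-\omega_j+\omega_j\lambda).
\]
Among real polynomials $p$ of degree at most $m$ with $p(1)=1$, the minimum of
$\max_{[0,\rho]}|p|$ is $q_m$, and $p_m$ attains it
\cite[Theorem~6.25]{Saad}.

\subsection{The minimax constant}

\begin{theorem}[Optimal quartic constant]\label{thm:minimax}
Suppose $q_m\le1/2$. Let $\mathcal H_m$ be the set of cycles with at most
$2m+2$ projections such that $\|A\|\le1/2$ for every pair in $\cP_\theta$.
Then
\begin{equation}\label{eq:minimax}
 \frac{q_{m+1}}{5\sin\theta}\le\inf_{H\in\mathcal H_m}\Gamma_\theta(H)
 \le\frac{6q_m}{\sin\theta}.
\end{equation}
The upper bound holds, together with $\|A\|\le q_m$, for the cycle
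\begin{equation}\label{eq:optimal}
 z_0=y,\qquad z_j=z_{j-1}-\omega_jF_2(P_1z_{j-1})\quad(1\le j\le m),\qquad
 H(y)=P_2\bigl(y-F_1(z_m)\bigr).
\end{equation}
\end{theorem}

For $\theta\le\pi/4$, the Chebyshev recurrence gives $q_m\le6q_{m+1}$, so the
bounds differ by an absolute factor. The cycle \eqref{eq:optimal} borrows the
dual interpretation of Dykstra's algorithm \cite{BD,GM}: the vector $y-z_m$
approximates the multiplier of $\M_2$.

\begin{proof}
\emph{Lower bound.}
Apply Lemma~\ref{lem:coupling} with $W$ a principal plane of angle $\theta$,
whose unit vectors we denote by $\nu_i^W,t_i^W$. Take $w=(I-A)^{-1}t_2^W$, so
that $\|w\|\le2$. The real polynomial $\zeta=\ip{Z_1}{\nu_1^W}$ has degree at
most $m+1$. Taking the inner product of \eqref{eq:Z1} with $t_2^W$ gives
$|\zeta(1)|\sin\theta=1$. By the minimax property, some
$\vartheta\in[\theta,\pi/2]$ satisfies
$|\zeta(\cos^2\vartheta)|\ge q_{m+1}/\sin\theta$.
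The corresponding test pair, with $i=1$ and $w'=\nu_1^W$, belongs to
$\cP_\theta$. For $n=\|w\|t_1+w$, equation \eqref{eq:Z2} yields
\[
 \frac{q_{m+1}\|w\|}{\sin\theta}\le\|K(n)\|=\|\Delta(n)-\Delta(An)\|
 \le\tfrac54\Gamma_\theta(H)\cdot2\|w\|^2\le5\Gamma_\theta(H)\|w\|.
\]

\emph{Upper bound.}
Write \eqref{eq:optimal} as $H(y)=y-F_1(z_m)-F_2(z')$, with $z'=y-F_1(z_m)$.
Only these two stages have nonzero weights $b_k$. Their derivatives on $N$ are
\[
 V=\prod_{j=1}^m(I-\omega_jQ_2\Pi_1),\qquad V'=I-Q_1V.
\]
The range of $I-V$ lies in $N_2$, and $V'=(I-V)+\Pi_1V$. Hence
\begin{equation}\label{eq:dual}
 \Pi_1V=p_m(I-\Pi_1Q_2\Pi_1)\,\Pi_1,\qquad A=\Pi_2V'=\Pi_2\Pi_1V.
\end{equation}
By \eqref{eq:compress}, both operators have norm at most $q_m$ on $N$.
For a unit vector $n\in N$, put $a=Q_1Vn\in N_1$. Then
$\|a\|\sin\theta\le\|\Pi_2a\|=\|\Pi_2n-An\|\le1+q_m$. Consequently,
\[
 \|K(n)\|\le\|G_1(Vn)\|+\|G_2(V'n)\|
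 \le q_m\|a\|+q_m(1+\|a\|)\le\frac{4q_m}{\sin\theta}.
\]
Summing \eqref{eq:K} multiplies this bound by at most
$(1-q_m^2)^{-1}\le4/3$.
\end{proof}

\begin{remark}[Sharpness of the threshold $L/2$]
Let $\Theta$ be finite, and label the manifolds so that $d_2\le d_1$.
Use \eqref{eq:optimal} with the parameters $\omega=1/\sin^2\vartheta$,
$\vartheta\in\Theta$. The computation in \eqref{eq:dual} gives
$\Pi_1V=\Pi_2V'=0$ on $N$, so $A=0$ and $K=0$. For $d_1+d_2\ge3$, the least
number of projections that cancels the quartic term on $\cP(d_1,d_2,\Theta)$
thus lies between $2|\Theta|$ and $2|\Theta|+2$.
\end{remark}

\subsection{Affine-combination and factorized realizations}

For a polynomial
$p(\lambda)=\sum_ja_j\lambda^j=\prod_{j=1}^m(1-\omega_j+\omega_j\lambda)$,
the two realizations in \cite{ZC} are the affine combination
$H^{\rm comb}=\sum_ja_jS^j$ and the composition $H^{\rm cyc}$ of the steps
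$y\mapsto y+\omega_j(S(y)-y)$, taken in the order $j=1,\dots,m$.
They have the same normal block, but their quartic terms differ.

\begin{proposition}[Quartic terms of the two realizations]\label{prop:real}
Suppose that these cycles are stable for a given pair. Let $t_1$ belong to a
principal plane of angle $\vartheta$. Put $\lambda=\cos^2\vartheta$ and
$\pi_j=\prod_{l\le j}(1-\omega_l+\omega_l\lambda)$, with $\pi_0=1$. Then
\begin{align}
 \Delta_{\rm comb}(t_1)&=\frac{1-p(\lambda^2)}{1-p(\lambda)^2}\,\Delta_S(t_1),
 \label{eq:comb}\\
 \Delta_{\rm cyc}(t_1)&=\frac{1+\lambda}{2}
 \left(1+\frac{\sum_{j=1}^m(\pi_j-\pi_{j-1})^2}{1-p(\lambda)^2}\right)
 \Delta_S(t_1).\label{eq:cyc}
\end{align}
\end{proposition}

\begin{proof}
Since $DS(x)t_1=\lambda t_1$ and $K_S$ is quadratic,
$K_S(t_1)=(1-\lambda^2)\Delta_S(t_1)$. Reading off the weights in
\eqref{eq:K} gives
\[
 K_{\rm comb}(t_1)=\sum_ja_j\sum_{l<j}\lambda^{2l}K_S(t_1),\qquad
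 K_{\rm cyc}(t_1)=\sum_j\omega_j\pi_{j-1}^2K_S(t_1).
\]
The first expression equals $(1-p(\lambda^2))\Delta_S(t_1)$. For the second,
sum the identities
\[
 2(1-\lambda)\omega_j\pi_{j-1}^2=2\pi_{j-1}(\pi_{j-1}-\pi_j)
 =\pi_{j-1}^2-\pi_j^2+(\pi_j-\pi_{j-1})^2.
\]
In both cases $At_1=p(\lambda)t_1$, so $\Delta(t_1)=K(t_1)/(1-p(\lambda)^2)$.
\end{proof}

Thus a factorized cycle pays for the squared lengths of its intermediate
steps. A similar sum governs the implicit bias of gradient descent on diagonal
linear networks \cite{EPGF}. The effect of the ordering or realization of a
Chebyshev polynomial on the amplification of perturbations is studied in
\cite{LF,AGZ,PT}. Formula \eqref{eq:cyc} describes an effect on the selected
limit that is present in exact arithmetic.

\begin{corollary}[Constants of AP and its accelerations]\label{cor:cheb}
Ordinary AP satisfies $\Gamma_\theta(S)\le1/\sin\theta$. Every factorized
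cycle that is stable on $\cP_\theta$ satisfies
$\Gamma_\theta(H^{\rm cyc})\ge\frac12\cot\theta$. For $p=p_m$,
\[
 \Gamma_\theta(H^{\rm comb})\ge\tfrac12(1-q_m)\cot\theta.
\]
If also $\theta\le\pi/4$, $m\ge1/\theta$, and the largest root of $p_m$ is
used first, as in the Leja ordering of \cite{ZC}, then
\[
 \Gamma_\theta(H^{\rm cyc})\ge\frac1{32\,\theta^4}.
\]
\end{corollary}

\begin{proof}
Starting from a unit vector $n_0\in N$, apply $\Pi_2$ and $\Pi_1$ alternately
to obtain $n_1,n_2,\dots$. Then $\|n_{l+1}\|\le\cos^l\theta$, and Pythagoras'
theorem gives $\sum_l\|n_l-n_{l+1}\|^2=1$. By the Cauchy--Schwarz inequality,
\[
 \|\Delta_S(n_0)\|\le\sum_{l\ge0}\|n_{l+1}\|\,\|n_l-n_{l+1}\|\le1/\sin\theta.
\]

For the lower bounds, take the test pair on a single principal plane of angle
$\vartheta\ge\theta$, with $\varphi_1=0$ and $\varphi_2(v)=\ip{v}{t_2}\nu_2$.
It has $\|K_S(t_1)\|=\cos\vartheta\sin\vartheta$, so
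$\|\Delta_S(t_1)\|=\cot\vartheta/(1+\lambda)$. With $\vartheta=\theta$,
equations \eqref{eq:comb} and \eqref{eq:cyc} give the first two lower bounds.

The largest root of $p_m$ is $\rho\cos^2(\pi/(4m))$. If it is used first, then
\[
 \omega_1^{-1}=1-\rho\cos^2\frac{\pi}{4m}
 \le\sin^2\theta+\sin^2\frac{\pi}{4m}\le2\theta^2.
\]
Take $\vartheta=\pi/4$, so that $|\pi_1-\pi_0|=\omega_1/2$.
Then \eqref{eq:cyc} gives
$\|\Delta_{\rm cyc}(t_1)\|\ge\omega_1^2/8\ge\theta^{-4}/32$.
\end{proof}

\section{Conclusion}

Fourth-order agreement with metric projection is the best that a stationary
projection cycle can guarantee once the intersection has codimension at least
three and the angles range over an infinite set. In all other cases the order
is unbounded. For hypersurfaces of unknown angle, each gain of two orders
costs exactly two powers of the angle in the spectral gap. Where the barrier
applies, the quartic constant can still be reduced at the Chebyshev rate, and
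among cycles that halve the normal error it cannot be reduced faster.

These results concern the limit $\eta\to0$ for a fixed pair and a fixed cycle.
They do not provide a neighborhood that is uniform in the angle or in the
number of projections. The lower bounds also assume constant coefficients, and
so do not cover methods that compute their coefficients from inner products of
the iterates.

\end{document}
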